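\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Ball}{\mathbb B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\pdata}{p_{\mathrm{data}}}
\newcommand{\ve}[1]{\lVert #1\rVert}
\newcommand{\an}[1]{\langle #1\rangle}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{asm}{Assumption}

\title{Score-based generative modeling without accurate scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence guarantees for score-based generative modeling (SGM) assume that the learned score is close to the true score in $L^2$. For complex data, no network of reasonable size need be this accurate, and Lee, Lu and Tan asked what could replace the assumption. We show that it suffices for the network to be \emph{unimprovable}: no polynomially larger network has noticeably smaller denoising loss. Under this condition, for any bounded data distribution, efficient tests cannot distinguish the generated distribution from the slightly noised data. Moreover, the network is automatically an $L^2$-accurate score \emph{of the distribution it generates}. A converse holds, so up to polynomial factors a network is unimprovable exactly when it is the score of some distribution indistinguishable from the data. As a result, guarantees proved for general data under $L^2$ accuracy transfer to unimprovable networks. We also show that the generated distribution is essentially unique, and essentially no more concentrated than the data. Finally, penalized score matching over programs meets our condition for every bounded distribution from polynomially many samples, although not in polynomial time, whereas $L^2$ accuracy can require a model of exponential size.
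\end{abstract}

\section{Introduction}

Score-based generative modeling (SGM) trains a network to remove Gaussian noise from data, and then turns noise into new samples by applying the network repeatedly~\cite{SE19,HJA20,SSK21}. Its convergence theory is conditional: if the network is close in $L^2$ to the true score, then the samples are close in distribution to the data. Lee, Lu and Tan~\cite{LLT22} proved the first polynomial bounds of this kind. In their conclusion they observed that the hypothesis is doubtful for data such as images, and hard to verify. They asked for a weaker one, together with a sense in which the samples would still be good.

We answer this question by comparing the network with other networks instead of with the true score. Informally, our main result is the following.
\begin{quote}
\emph{A score network cannot be efficiently improved on the data if and only if it is an accurate score for a distribution that cannot be efficiently distinguished from the data. The usual sampler draws from such a distribution.}
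\end{quote}
Thus a network that has stopped benefiting from additional size behaves, to an efficient observer, like a correct one, even if its true error is enormous.

\subsection{Background}\label{s:background}

\paragraph{Training and sampling.}
Let $X\sim\pdata$ lie in the ball $\Ball=\{x\in\R^d:\ve x\le R\}$. Fix a final noise level $\sigma>0$. The target is $p=\pdata*N(0,\sigma^2I_d)$. We index noise by its inverse variance, as in stochastic localization~\cite{Eld13,Mon23}. For a Brownian motion $w_t$ and a number of steps $N$, put
\[
Y_t=tX+w_t,\qquad T=\sigma^{-2},\qquad h=T/N,\qquad t_k=kh,\qquad K=R^2/\sigma^2 .
\]
Then $Y_t/t$ is $X$ plus noise of variance $1/t$, and $Y_T/T\sim p$.

A \emph{denoiser} $m$ is a family of measurable maps $m_k:\R^d\to\Ball$, $0\le k<N$. It may depend on an independent random seed $r$, which we usually suppress. For $k\ge1$ it represents the score estimate $s_k(x)=t_k(m_k(t_kx)-x)$. Its denoising score-matching loss is
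\[
L(m)=\frac h2\sum_{k=0}^{N-1}\E\ve{X-m_k(Y_{t_k})}^2 .
\]
In these coordinates, the sampler of~\cite{HJA20} draws $r$, sets $y_0=0$, and iterates
\begin{equation}\label{e:ddpm}
y_{k+1}=y_k+h\,m_k(y_k)+\sqrt h\,\xi_k,\qquad \xi_k\sim N(0,I_d).\tag{DDPM}
\end{equation}
It outputs $x=y_N/T$. We write $q$ for the law of $x$ and $Q$ for the law of the path $\omega=(r,y_0,\dots,y_N)$.

\paragraph{Score error.}
We will measure the error of $m$ against distributions other than $p$. Let $\nu$ have finite second moment, and write $\nu_\tau=\nu*N(0,\tau I_d)$. Let $P^\nu$ be the law of its \emph{noising path}: draw $x\sim\nu$ and an independent seed, and let $y_k$ be the value at time $t_k$ of a Brownian bridge from $0$ at time $0$ to $Tx$ at time $T$. In particular, $P:=P^p$ is the law of $(r,Y_{t_0},\dots,Y_{t_N})$. Under $P^\nu$, define
\begin{equation}\label{e:err}
v_k=\frac{y_N-y_k}{T-t_k},\qquad b^\nu_k(y)=\E[v_k\mid y_k=y],\qquad
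\cE(m;\nu)=\frac h2\sum_{k=0}^{N-1}\E\ve{m_k(y_k)-b_k^\nu(y_k)}^2 .
\end{equation}
For $k\ge1$ we have $y_k/t_k\sim\nu_{\tau_k}$, where $\tau_k=1/t_k-1/T$. By Tweedie's formula, the $k$th expectation equals $t_k^{-2}\ve{s_k-\nabla\ln\nu_{\tau_k}}^2_{L^2(\nu_{\tau_k})}$. So $\cE(m;\nu)$ is the usual weighted $L^2$ score error. For $\nu=p$ we have $b_k^p(y)=\E[X\mid Y_{t_k}=y]$, and hence
\begin{equation}\label{e:excess}
\cE(m;p)=L(m)-\min_{m'}L(m').
\end{equation}
The standard assumption is that~\eqref{e:excess} is small. The minimum there is over all measurable denoisers, however expensive.

\subsection{Prior work and challenges for theory}

The log-Sobolev and smoothness assumptions of~\cite{LLT22} were removed in~\cite{CCL23,LLT23}. The number of score evaluations was reduced to nearly linear in $d$~\cite{BDDD24}, to polylogarithmic in the accuracy~\cite{CCDR26}, and recently to about $\sqrt d$~\cite{CCC26,WZ26}, which matches the lower bound of~\cite{XP26}. These upper bounds all assume an accurate score. It is known that only the gradient part of the error matters~\cite{KTV26}, but this is still a comparison with the true score, and estimating the true score can be cryptographically hard~\cite{Son24}. Montanari and Vu~\cite{MV25} give evidence that when the true score is intractable, efficient drifts with very competitive loss can generate wrong samples. We return to this after Theorem~\ref{t:main}.

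The link between unpredictability and indistinguishability goes back to Yao's next-bit test~\cite{Yao82}, and is developed in~\cite{TTV09,VZ12,DKR21}. The closest results to ours concern autoregressive models. Alvarez-Melis, Garg and Kalai~\cite{AGK22} and Cao and Vempala~\cite{CV25} convert a distinguisher into an improvement in log loss. Part~1 of Theorem~\ref{t:main} is a diffusion counterpart of those results. The improvement we construct is a Monte Carlo form of Doob's transform, which is used in practice as discriminator guidance~\cite{KKK23}.

Diffusion models present a further difficulty. Any list of next-token probabilities is the list of conditionals of some distribution. In contrast, the scores at different noise levels are tied together by the heat equation, and a general family of vector fields is not the family of scores of any distribution. Training does not impose this constraint, and regularizers have been proposed to encourage it~\cite{LTM23,DDDD23}. Our main point is that unimprovability forces it. The proof compares a generated path with a noising path that has the same endpoint. Such comparisons are used as diagnostics for approximate inference~\cite{GGA15,CM17}. We use one as a distinguisher, and thereby turn any inconsistency of the network into a lower loss on the real data.

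A second difficulty is that indistinguishability alone is a weak guarantee, since a generator that memorizes polynomially many examples already fools all small tests~\cite{AGL17}. We therefore also prove that $q$ does not collapse.

\subsection{Notation and organization}

We identify a measure with its density when convenient, and $C,C_0,C_1$ denote universal constants. A \emph{test} is a possibly randomized function $f:\R^d\to[0,1]$. Its \emph{advantage} between $\nu$ and $\nu'$ is $|\E_\nu f-\E_{\nu'}f|$.

A \emph{$B$-step program} is a straight-line program of at most $B$ steps over the reals. A step is one of the following: an arithmetic operation, $\exp$, $\ln$, a square root or a comparison; loading $R$, $\sigma$, $\pi$ or an integer of absolute value at most $2^B$; drawing a Gaussian variable, a uniform variable or a seed; or calling a designated subroutine on a given input and seed. Standard neural networks with finite-precision weights are programs without subroutines.

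Section~\ref{s:main} states the main results, and Section~\ref{s:more} treats other samplers and training. Section~\ref{s:sketch} describes the reduction on which the results rest. Complete proofs are in the appendices.

\section{Results for DDPM with unimprovable score estimate}\label{s:main}

\begin{asm}\label{a:data}
$\pdata$ is supported in $\Ball$, $K\ge1$, and $N\ge2K$.
\end{asm}

This assumption is in force throughout. The next one replaces $L^2$ accuracy. Fix a family $\cF$ of tests and an integer $B\ge C_0d^2N^7$, where $C_0$ is large enough. We have not tried to optimize this polynomial.

\begin{asm}[Unimprovable score estimate]\label{a:gap}
For some $\Delta\ge0$, we have $L(m)\le L(m')+\Delta$ for every denoiser $m'$ computed by a $B$-step program whose subroutines are $m$ and at most one $f\in\cF$. We write
\[
\eta=\Delta+K/N .
\]
\end{asm}

By~\eqref{e:excess}, the assumption always holds with $\Delta=\cE(m;p)$. To see how it differs from accuracy, let $L^*(S)$ be the least loss of an $S$-step program without subroutines. Suppose that $m$ is such a program, and let $\cF$ consist of all $S$-step tests. Expanding the subroutine calls shows that the assumption holds with
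\begin{equation}\label{e:scaling}
\Delta=\underbrace{L(m)-L^*(S)}_{\text{excess loss at size }S}+\underbrace{L^*(S)-L^*(BS)}_{\text{gain from scaling up}} .
\end{equation}
The remaining approximation error $L^*(BS)-\min L$ does not appear. It can be of order $d$ while $\Delta$ is exponentially small (Proposition~\ref{p:example}).

\subsection{Unimprovable scores are accurate for an indistinguishable distribution}

To measure how concentrated a density $\nu$ is, let $c_\nu(v)=\sup\{\nu(A):\vol(A)\le v\}$.

\begin{thm}[DDPM with unimprovable score estimate]\label{t:main}
Suppose that Assumption~\ref{a:gap} holds with $\eta\le1$. Then the output law $q$ of~\eqref{e:ddpm} has the following properties.
\begin{enumerate}
\item (Indistinguishability) For every $f\in\cF$,
\[
|\E_pf-\E_qf|\le\sqrt{\eta/2}.
\]
\item (The network is the score of $q$)
\[
\TV(Q,P^q)\le\sqrt{2\eta}
\qquad\text{and}\qquad
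\cE(m;q)\le17\eta\bigl(5K+\ln(1/\eta)\bigr).
\]
\item (No collapse) For every measurable $A\subseteq\R^d$ and every integer $j$ with $|j|\le2^B$,
\[
q(A)\le c_p(e^j)+e^{-j}\vol(A)+\sqrt{\eta/2}.
\]
More generally, $c_p(e^j)$ may be replaced by $c_\nu(e^j)+\delta$, for any density $\nu$ such that all $B$-step tests with subroutine $m$ have advantage at most $\delta$ between $p$ and $\nu$.
\end{enumerate}
\end{thm}

Taking $\cF$ to be all tests and $\Delta=\cE(m;p)$, part~1 recovers the familiar kind of guarantee, $\TV(p,q)^2\le(\cE(m;p)+K/N)/2$. In the contrapositive, a test with advantage $a$ lowers the loss by $2a^2-K/N$ at polynomial cost. So in examples such as those of~\cite{MV25}, if the failure is efficiently detectable with constant advantage and $K/N\to0$, the drift cannot be within an additive $o(1)$ of every polynomial-time drift. It may still be optimal to leading order.

Parts~2 and~3 hold even when $\cF$ is empty. Part~2 is a statistical statement, although the hypothesis is computational. It says that a generated path is distributed like the noising path of its own endpoint. Part~3 says that if $q$ puts most of its mass on a set, such as a neighborhood of the training examples, then the data puts most of its mass on a set of comparable volume. The same is true of every distribution indistinguishable from the data. In this sense $q$ is a maximum-entropy distribution subject to the constraints given by efficient tests.

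The next theorem shows that Assumption~\ref{a:gap} is necessary for these conclusions.

\begin{thm}[Converse]\label{t:converse}
Let $\nu$ satisfy $\E_\nu\ve x^2\le2(R^2+d\sigma^2)$, as $q$ always does, and let $2^{-B}\le\delta\le1$. Suppose that every $2B$-step test with subroutines $m$ and at most one $f\in\cF$ has advantage at most $\delta$ between $p$ and $\nu$. Then Assumption~\ref{a:gap} holds with
\[
\Delta=\cE(m;\nu)+13(K+d)\sqrt{\delta\ln(eN)} .
\]
\end{thm}

Theorems~\ref{t:main} and~\ref{t:converse} give the equivalence stated in the introduction, with polynomial losses in the sizes and errors.

\subsection{Guarantees in total variation}

Many distributions may be indistinguishable from the data. Unimprovable networks all select the same one.

\begin{thm}[Uniqueness]\label{t:unique}\leavevmode
\begin{enumerate}
\item Suppose that $m$ and $\widetilde m$ both satisfy Assumption~\ref{a:gap}, with programs allowed to call both of them. Then their output laws satisfy $\TV(q,\widetilde q)\le2\sqrt\eta$.
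\item Suppose that $m$ satisfies Assumption~\ref{a:gap} with $\eta\le1$, with programs also allowed to evaluate the density $p$. Then $\TV(q,p)\le\sqrt{2\eta}$ and $\cE(m;p)\le17\eta(5K+\ln(1/\eta))$.
\end{enumerate}
\end{thm}

Part~1 agrees with the observation that networks trained on disjoint data generate nearly the same images~\cite{KGSM24}. It shows that agreement between models does not require either of them to have learned the true score. Part~2 applies when the target density is tractable. In that case a denoiser is either close to the true score or can be improved efficiently.

\section{Results for other samplers and for trained networks}\label{s:more}

\subsection{Transfer of $L^2$ guarantees}

Since $m$ is accurate for $q$, we can apply the existing theory with $q$ in the role of the data.

\begin{thm}[Transfer principle]\label{t:transfer}
Let $\mu$ be a probability measure on noise levels $\tau\in[\sigma^2,\tau_{\max}]$. Let $\mathcal A$ be a sampler with the following guarantee. For every $\nu$ with $\E_\nu\ve x^2\le2(R^2+d\sigma^2)$ and every score estimate $\hat s$ with
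\[
\int\tau\,\ve{\hat s_\tau-\nabla\ln\nu_\tau}_{L^2(\nu_\tau)}^2\,\mu(d\tau)\le\varepsilon_0,
\]
the output of $\mathcal A$ is within TV distance $\delta$ of $\nu_{\sigma^2}$. Suppose that Assumption~\ref{a:gap} holds with
\[
\sqrt\eta\le\frac{\sigma^2}{\sigma^2+\tau_{\max}},\qquad
C\sqrt\eta\,\bigl((K+d)^2+\ln(1/\eta)\bigr)\le\delta\varepsilon_0 .
\]
Run $\mathcal A$ with the estimate~\eqref{e:shat}, which uses one call to $m$ per query. Then its output is within TV distance $2\delta$ of $q_{\sigma^2}$. Moreover, every $f\in\cF$ has advantage at most $2\delta+\sqrt{\eta/2}$ between this output and $\pdata*N(0,2\sigma^2I_d)$.
\end{thm}

Guarantees of the required form are proved in, for example,~\cite{BDDD24,CCDR26}. The theorem applies equally to any accelerated or parallel sampler whose analysis needs only a second moment bound and inverse-polynomial $L^2$ accuracy. The number of network evaluations is that of $\mathcal A$, however large $N$ is.

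\subsection{Training for arbitrary data}

We next show that Assumption~\ref{a:gap} can be met without any structure in the data. Fix a programming language with the instructions listed above, together with bounded loops and subroutine definitions. Let $|m|$ denote length in bits. This plays the role of the parameter count of a network with shared weights. We use only the following property of the language: a $B$-step program with subroutines $m$ and $f$ has length at most $|m|+|f|+CB^2$, where the term for an absent subroutine is omitted.

For each of $n$ data points $X_i$, draw a uniform index $k_i$, a noisy point $Y_i\sim N(t_{k_i}X_i,t_{k_i}I_d)$ and a seed $r_i$. The empirical loss is
\[
\widehat L(m)=\frac T{2n}\sum_{i=1}^n\ve{X_i-m_{k_i}(Y_i;r_i)}^2 .
\]

\begin{thm}[Penalized score matching]\label{t:train}
Let $\Delta,\delta\in(0,1)$, let $\cF$ consist of all tests of length at most $S$, and put $S'=S+CB^2$. Let $m$ minimize $\widehat L(m)+\frac{\Delta}{2S'}|m|$. If
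\[
n\ge\frac{CK^2}{\Delta^2}\Bigl(\frac{KS'}{\Delta}+\ln\frac1\delta\Bigr),
\]
then $m$ satisfies Assumption~\ref{a:gap} with probability at least $1-\delta$.
\end{thm}

Take $\Delta=\varepsilon^2/2$ and $N=\lceil2K/\varepsilon^2\rceil$. For every bounded distribution, $\mathrm{poly}(d,K,S,1/\varepsilon)$ samples then give all three conclusions of Theorem~\ref{t:main} with $\eta\le\varepsilon^2$. No discriminator is trained. The theorem does not bound the time needed to find or to run $m$.

No comparable statement holds for $L^2$ accuracy, even with unlimited time.

\begin{prop}[Unimprovable but inaccurate]\label{p:example}
Let $d$ be large, $R=\sqrt d$, $\sigma=1$ and $N\ge2d$. Let $m_k(y)=\tanh(y)$, applied coordinatewise. There is a distribution $\pdata$ on $\{\pm1\}^d$ such that every denoiser $m'$ of length at most $e^{d/16}$ satisfies
\[
\cE(m';p)\ge d/9\qquad\text{and}\qquad L(m)\le L(m')+2e^{-d/40}.
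\]
\end{prop}

\subsection{Small improvement per coordinate}

Theorem~\ref{t:main} needs $\Delta$ to be small in absolute terms. For statistics that depend stably on the sampling path, much less is needed.

\begin{thm}[Stable statistics]\label{t:stable}
Suppose that Assumption~\ref{a:gap} holds, with any value of $\eta$, and let $f\in\cF$. Suppose that for each seed and each $1\le k\le N$, the function $y\mapsto\E_Q[f(x)\mid r,\,y_k=y]$ is $\ell_k$-Lipschitz. Put $V=\max\{h\sum_k\ell_k^2,\,1/N\}$. Then
\[
|\E_pf-\E_qf|\le2\sqrt{\eta V}.
\]
\end{thm}

For example, let $\sigma=1$ and $R^2=d$. Suppose that the sampler's map from $y_k$ to $y_N$ is $O(1)$-Lipschitz for fixed noise, and that $f$ is $O(d^{-1/2})$-Lipschitz, as an average over coordinates is. Then the advantage is $O(\sqrt{\eta/d})$, so only the improvement per coordinate matters.

A small improvement per coordinate is always attained at polynomial size. Indeed, for $S\ge d$ the nonnegative differences $L^*(B^iS)-L^*(B^{i+1}S)$ sum to at most $L(0)\le K/2=d/2$. By~\eqref{e:scaling}, for every $\pdata$ there is an $i\le1/(2\varepsilon)$ such that the best $B^iS$-step denoiser satisfies Assumption~\ref{a:gap} with $\Delta=\varepsilon d$, for all tests of its own size.

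\section{Theoretical framework and proof sketches}\label{s:sketch}

The usual analysis bounds $\KL(P\|Q)$ by the excess loss~\eqref{e:excess}, using Girsanov's theorem. By the Donsker--Varadhan formula,
\[
\KL(P\|Q)=\sup_{G>0}\ \bigl(\E_P\ln G-\ln\E_QG\bigr).
\]
We bound this expression separately for each $G$, by the excess loss over a competitor that is only polynomially more expensive than $G$ and $m$. The competitor is Algorithm~\ref{alg}, in which $\Pi$ is the projection onto $\Ball$.

\begin{algorithm}[h]
\begin{algorithmic}
\State INPUT: Index $k$ and point $y$. The function $G$ and the number of rollouts $n$ are fixed.
\State If $k=0$, return $0$. Otherwise let $j=k-1$.
\State Draw a seed $r$ and a uniform time $t\in(t_j,t_k)$, and let $\theta=t_k-t$.
\State Draw the values $y_0,\dots,y_j,z$ at times $t_0,\dots,t_j,t$ of a Brownian bridge from $(0,0)$ to $(t_k,y)$.
\For{$i$ from $1$ to $n$}
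\State Draw $\zeta_i\sim N(0,I_d)$ and set $y_k^i=z+\theta\,m_j(y_j)+\sqrt\theta\,\zeta_i$.
\State Continue~\eqref{e:ddpm} from $y^i_k$ with seed $r$, and let $G_i=G(r,y_0,\dots,y_j,y_k^i,\dots,y_N^i)$.
\EndFor
\State OUTPUT: $m^G_k(y)=\Pi\bigl(m_j(y_j)+\hat g\bigr)$, where $\hat g=\theta^{-1/2}\sum_iG_i\zeta_i\big/\sum_iG_i$.
\end{algorithmic}
\caption{The guided denoiser $m^G$}\label{alg}
\end{algorithm}

\begin{thm}[Computational Girsanov bound]\label{t:girsanov}
Let $m$ be any denoiser, and let $G$ be a measurable, possibly randomized function of the path with values in $[1,M]$. Then
\[
\E_P\ln G-\ln\E_QG\le L(m)-L(m^G)+\frac K{2N}+4M\sqrt{\frac{dKN}n}.
\]
\end{thm}

No regularity is assumed of $m$ or $G$. The bridge in Algorithm~\ref{alg} serves two purposes. It lets a denoiser that sees only the current point use a function of the whole path. It also moves the input back into the previous time interval, where the exact guidance is smooth, at a total cost of $K/(2N)$.

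Call a randomized function of the path \emph{simple} if it can be computed within $C_1dN$ steps of a program allowed in Assumption~\ref{a:gap}. Here $C_1$ is large enough to cover the functions used below, and $C_0$ is chosen after $C_1$.

\begin{cor}\label{c:key}
Suppose that Assumption~\ref{a:gap} holds. If $G$ is simple with values in $[a,e^4a]$ for some $a>0$, and $F$ is simple with values in $[0,1]$, then
\begin{align}
\E_P\ln G-\ln\E_QG&\le\eta,\label{e:dv}\\
|\E_PF-\E_QF|&\le\sqrt{\eta/2}.\label{e:pinsker}
\end{align}
\end{cor}

What makes this useful is that the density of a generated \emph{path} is simple, although the density of its endpoint need not be. Let $W$ be the law of~\eqref{e:ddpm} with zero drift. Then
\begin{equation}\label{e:Z}
Z(\omega):=\frac{dQ}{dW}(\omega)=\exp\sum_{k=0}^{N-1}\Bigl(\an{m_k(y_k),y_{k+1}-y_k}-\frac h2\ve{m_k(y_k)}^2\Bigr).
\end{equation}

\begin{proof}[Proof sketch of Theorem~\ref{t:main}]
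Part~1 is~\eqref{e:pinsker}. For part~2, given a path $\omega$, draw a noising path $\omega'$ with the same endpoint. Let $G$ be $\sqrt{Z(\omega')/Z(\omega)}$, clipped to $[\frac12,2]$. If $\omega$ comes from the data, the two paths are exchangeable. Hence $\E_P\ln G=0$, whatever the data distribution is. If $\omega$ is generated, then $Z(\omega')/Z(\omega)$ is the likelihood ratio for deciding which of the two paths was generated, because the unknown density of the endpoint cancels. It follows that $1-\E_QG$ controls the squared Hellinger distance between $Q$ and $P^q$. By~\eqref{e:dv}, $1-\E_QG\le\eta$. Part~3 follows by applying~\eqref{e:pinsker} to a level set of the path density.
\end{proof}

\section{Conclusion}

We replaced $L^2$ accuracy by a condition that compares only the losses of efficient models, and showed that it is equivalent to $L^2$ accuracy for a distribution indistinguishable from the data. Any efficient test that exposes the samples yields a better model, and the improvement can be confirmed on held-out data. Several questions remain.

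\paragraph{Smaller competitors.} The overhead $B$ is a large polynomial. For which architectures can the guided denoiser be approximated by a network only slightly larger than $m$?

\paragraph{Efficient training.} One should not expect a polynomial-time version of Theorem~\ref{t:train} for all data. If the data are signed messages, a generator of new valid samples is a forger (compare~\cite{KMR94}). Which conditions on the data allow an unimprovable network to be found efficiently?

\paragraph{Other processes.} The comparison of two paths uses only that the noising process can be simulated and that generated paths have computable densities. We expect analogues for discrete diffusion models. It would also be interesting to treat Langevin dynamics at a single noise level, the first setting of~\cite{LLT22}.

\begin{thebibliography}{DDDD23}\small
\bibitem[AGK22]{AGK22} D. Alvarez-Melis, V. Garg, A. Kalai. Are GANs overkill for NLP? NeurIPS, 2022.
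\bibitem[AGL+17]{AGL17} S. Arora, R. Ge, Y. Liang, T. Ma, Y. Zhang. Generalization and equilibrium in generative adversarial nets. ICML, 2017.
\bibitem[BC91]{BC91} A. Barron, T. Cover. Minimum complexity density estimation. IEEE Trans. Inform. Theory, 1991.
\bibitem[BDDD24]{BDDD24} J. Benton, V. De Bortoli, A. Doucet, G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. ICLR, 2024.
\bibitem[CCC+26]{CCC26} F. Chen, S. Chen, S. Chewi, J. Lu, L. Wang, M. S. Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494.
\bibitem[CCDR26]{CCDR26} F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338.
\bibitem[CCL+23]{CCL23} S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, A. Zhang. Sampling is as easy as learning the score. ICLR, 2023.
\bibitem[CM17]{CM17} M. Cusumano-Towner, V. Mansinghka. AIDE: an algorithm for measuring the accuracy of probabilistic inference algorithms. NeurIPS, 2017.
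\bibitem[CV25]{CV25} X. Cao, S. Vempala. Provable long-range benefits of next-token prediction. Preprint, 2025.
\bibitem[DDDD23]{DDDD23} G. Daras, Y. Dagan, A. Dimakis, C. Daskalakis. Consistent diffusion models. NeurIPS, 2023.
\bibitem[DKR+21]{DKR21} C. Dwork, M. Kim, O. Reingold, G. Rothblum, G. Yona. Outcome indistinguishability. STOC, 2021.
\bibitem[Eld13]{Eld13} R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. GAFA, 2013.
\bibitem[GGA15]{GGA15} R. Grosse, Z. Ghahramani, R. Adams. Sandwiching the marginal likelihood using bidirectional Monte Carlo. Preprint, 2015.
\bibitem[GSV05]{GSV05} D. Guo, S. Shamai, S. Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inform. Theory, 2005.
\bibitem[HJA20]{HJA20} J. Ho, A. Jain, P. Abbeel. Denoising diffusion probabilistic models. NeurIPS, 2020.
\bibitem[KGSM24]{KGSM24} Z. Kadkhodaie, F. Guth, E. Simoncelli, S. Mallat. Generalization in diffusion models arises from geometry-adaptive harmonic representations. ICLR, 2024.
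\bibitem[KKK+23]{KKK23} D. Kim, Y. Kim, S. J. Kwon, W. Kang, I.-C. Moon. Refining generative process with discriminator guidance in score-based diffusion models. ICML, 2023.
\bibitem[KMR+94]{KMR94} M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire, L. Sellie. On the learnability of discrete distributions. STOC, 1994.
\bibitem[KTV26]{KTV26} N. B. Khelifa, R. E. Turner, R. Venkataramanan. Diffusion models observe only gradients. arXiv:2606.06179.
\bibitem[LLT22]{LLT22} H. Lee, J. Lu, Y. Tan. Convergence for score-based generative modeling with polynomial complexity. NeurIPS, 2022.
\bibitem[LLT23]{LLT23} H. Lee, J. Lu, Y. Tan. Convergence of score-based generative modeling for general data distributions. ALT, 2023.
\bibitem[LTM+23]{LTM23} C.-H. Lai, Y. Takida, N. Murata, T. Uesaka, Y. Mitsufuji, S. Ermon. FP-Diffusion: improving score-based diffusion models by enforcing the underlying score Fokker--Planck equation. ICML, 2023.
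\bibitem[Mon23]{Mon23} A. Montanari. Sampling, diffusions, and stochastic localization. Preprint, 2023.
\bibitem[MV25]{MV25} A. Montanari, V. Vu. Computational bottlenecks for denoising diffusions. Preprint, 2025.
\bibitem[SE19]{SE19} Y. Song, S. Ermon. Generative modeling by estimating gradients of the data distribution. NeurIPS, 2019.
\bibitem[Son24]{Son24} M. J. Song. Cryptographic hardness of score estimation. NeurIPS, 2024.
\bibitem[SSK+21]{SSK21} Y. Song, J. Sohl-Dickstein, D. Kingma, A. Kumar, S. Ermon, B. Poole. Score-based generative modeling through stochastic differential equations. ICLR, 2021.
\bibitem[TTV09]{TTV09} L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC, 2009.
\bibitem[VZ12]{VZ12} S. Vadhan, C. J. Zheng. Characterizing pseudoentropy and simplifying pseudorandom generator constructions. STOC, 2012.
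\bibitem[WS95]{WS95} W. H. Wong, X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. Ann. Statist., 1995.
\bibitem[WZ26]{WZ26} S. Wang, X. Zhang. Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482.
\bibitem[XP26]{XP26} Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857.
\bibitem[Yao82]{Yao82} A. Yao. Theory and applications of trapdoor functions. FOCS, 1982.
\end{thebibliography}

\appendix

\section{Analysis of the guided denoiser}

The standard facts (F1)--(F4) used below are collected in Appendix~\ref{s:facts}.

\subsection{Proof of Theorem~\ref{t:girsanov}}

\paragraph{Exact guidance.}
Let $u_k(r,y_0,\dots,y_k)\in[1,M]$ be the expected value of $G$ when the path is completed by~\eqref{e:ddpm}. The expectation includes the internal randomness of $G$. Two applications of Jensen's inequality give
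\begin{equation}\label{e:jensen}
\E_P\ln G-\ln\E_QG\le\E_P\ln u_N-\E_P\ln u_0 .
\end{equation}
Fix $j$ and $r,y_0,\dots,y_j$. For $t\in[t_j,t_{j+1})$, put $\theta=t_{j+1}-t$ and $\bar m_t=m_j(y_j)$, and define
\[
U(t,z)=\E_{\zeta\sim N(0,I_d)}\,u_{j+1}\bigl(r,y_0,\dots,y_j,\ z+\theta\bar m_t+\sqrt\theta\,\zeta\bigr).
\]
This function is smooth, takes values in $[1,M]$, and satisfies
\begin{equation}\label{e:heat}
U(t_j,y_j)=u_j,\qquad
\partial_tU+\an{\bar m_t,\nabla U}+\tfrac12\operatorname{tr}\nabla^2U=0,\qquad
\nabla U=\theta^{-1/2}\,\E[\zeta\,u_{j+1}].
\end{equation}
Now substitute the data path $y_i=Y_{t_i}$, and let $g_t=\nabla\ln U(t,Y_t)$. Since $dY_t=X\,dt+dw_t$, It\^o's formula and~\eqref{e:heat} give
\[
d\ln U(t,Y_t)=\Bigl(\an{g_t,X-\bar m_t}-\tfrac12\ve{g_t}^2\Bigr)dt+\an{g_t,dw_t}.
\]
We have $\ve{g_t}\le M\theta^{-1/2}$, so the stochastic integral has mean zero up to any $t<t_{j+1}$. Therefore
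\[
\E\ln U(t,Y_t)-\E_P\ln u_j=\frac12\int_{t_j}^t\E\Bigl[\ve{X-\bar m_s}^2-\ve{X-\bar m_s-g_s}^2\Bigr]ds .
\]
Let $t\uparrow t_{j+1}$. Then $U(t,\cdot)$ converges to $u_{j+1}(r,y_0,\dots,y_j,\cdot)$ at every Lebesgue point of the latter. Given $X$ and the path up to time $t_j$, the Gaussian law of $Y_t$ converges in total variation to that of $Y_{t_{j+1}}$. Since $\ln U$ is bounded, $\E\ln U(t,Y_t)\to\E_P\ln u_{j+1}$. The right side converges by monotone convergence. Summing over $j$, we obtain
\begin{equation}\label{e:exact}
\E_P\ln u_N-\E_P\ln u_0=L(m)-I,\qquad I:=\frac12\int_0^T\E\ve{X-\bar m_t-g_t}^2\,dt .
\end{equation}

\paragraph{Simulation.}
Run Algorithm~\ref{alg} on $(k,Y_{t_k})$, where $k=j+1$. Given $X$ and $Y_{t_k}$, the process $Y$ on $[0,t_k]$ is a Brownian bridge whose law does not depend on $X$. So, given $t$, the tuple $(X,y_0,\dots,y_j,z)$ has the law of $(X,Y_{t_0},\dots,Y_{t_j},Y_t)$.

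Condition on this tuple, $t$ and $r$, and let $g=\nabla\ln U(t,z)$. Then
\[
\hat g-g=\frac{\sum_iG_i(\theta^{-1/2}\zeta_i-g)}{\sum_iG_i}.
\]
By~\eqref{e:heat}, the terms of the numerator are independent with mean zero. Since $g$ is the $G_i$-weighted mean of $\theta^{-1/2}\zeta_i$,
\[
\E\bigl[G_i^2\ve{\theta^{-1/2}\zeta_i-g}^2\bigr]
\le M\,\E\bigl[G_i\ve{\theta^{-1/2}\zeta_i-g}^2\bigr]
\le M\,\E\bigl[G_i\ve{\theta^{-1/2}\zeta_i}^2\bigr]\le M^2d/\theta .
\]
The denominator is at least $n$, so
\begin{equation}\label{e:mc}
\E\ve{\hat g-g}\le M\sqrt{d/(n\theta)} .
\end{equation}
The projection $\Pi$ is $1$-Lipschitz and fixes $X$. Hence $\ve{X-\Pi a}^2\le\ve{X-b}^2+4R\ve{a-b}$ for all $a,b\in\R^d$. Averaging over $t$, and using $\int_0^h\theta^{-1/2}d\theta=2\sqrt h$, gives
\[
\frac h2\,\E\ve{X-m_k^G(Y_{t_k})}^2\le\frac12\int_{t_{k-1}}^{t_k}\E\ve{X-\bar m_t-g_t}^2dt+4RM\sqrt{\frac{dh}n}.
\]
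The term $k=0$ of $L(m^G)$ is at most $hR^2/2=K/(2N)$. Since $NR\sqrt h=\sqrt{KN}$, summing over $k$ gives
\begin{equation}\label{e:sim}
L(m^G)\le I+\frac K{2N}+4M\sqrt{\frac{dKN}n}.
\end{equation}
The theorem follows from~\eqref{e:jensen},~\eqref{e:exact} and~\eqref{e:sim}.\qed

\subsection{Proof of Corollary~\ref{c:key}}

Rescaling $G$ changes neither $m^G$ nor the left side of~\eqref{e:dv}, so we may take $M=e^4$. Choose $n=\lceil256e^8dN^3\rceil$. The last term in Theorem~\ref{t:girsanov} is then at most $\sqrt K/(4N)\le K/(4N)$.

For a fixed $k$, Algorithm~\ref{alg} takes $O(ndN)$ steps. Running it for every $k$ and selecting the answer by comparisons gives a straight-line program with $O(ndN^2)\le B$ steps. Assumption~\ref{a:gap} therefore yields
\begin{equation}\label{e:slack}
\E_P\ln G-\ln\E_QG\le\Delta+\frac{3K}{4N}\le\eta-\frac1{4N},
\end{equation}
which implies~\eqref{e:dv}.

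Next let $a=\E_PF-\E_QF$. Choose a multiple $\lambda\in[-4,4]$ of $1/N$ with $|\lambda-4a|\le1/N$. The function $G=e^{\lambda F}$ takes only $O(1)$ more steps than $F$, so~\eqref{e:slack} applies to it. By (F1),
\[
\eta-\frac1{4N}\ge\lambda a-\frac{\lambda^2}8=2a^2-\frac{(\lambda-4a)^2}8\ge2a^2-\frac1{8N^2}.
\]
Hence $2a^2\le\eta$.\qed

\subsection{Proof of Theorem~\ref{t:stable}}

Since $L(m)\le2K$, we may assume that $\Delta\le2K$, and so $\eta\le2N$. We may also assume that $\eta V\le1$. Let $a=\E_pf-\E_qf$, and define $u_k$ and $U$ as above, with $f(x)$ in place of $G$. Then $\ve{\nabla U}\le\ell_{j+1}$ on $[t_j,t_{j+1})$. Applying It\^o's formula to $U$ in place of $\ln U$ gives
\[
a=\int_0^T\E\an{\nabla U(t,Y_t),X-\bar m_t}\,dt .
\]
If we now set $g_t=\lambda\nabla U(t,Y_t)$, the integral $I$ in~\eqref{e:exact} is at most $L(m)-\lambda a+\lambda^2V/2$.

Modify Algorithm~\ref{alg} to use $\hat g=\lambda n^{-1}\theta^{-1/2}\sum_if(y_N^i/T)\zeta_i$. This estimator is unbiased, and it satisfies~\eqref{e:mc} with $M=|\lambda|$. So~\eqref{e:sim} holds with $M=|\lambda|$.

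Take $\lambda$ with the sign of $a$, such that $|\lambda|$ is a power of two within a factor $\sqrt2$ of $\sqrt{2\eta/V}$. Then $1/N\le|\lambda|\le3N$. With $n=2304\,dN^5$, the last term of~\eqref{e:sim} is at most $K/(4N)$, and the program has $O(d^2N^7)\le B$ steps. Assumption~\ref{a:gap} gives $\lambda a-\lambda^2V/2\le\eta$. Therefore $|a|\le\eta/|\lambda|+|\lambda|V/2\le\frac32\sqrt{\eta V}$.\qed

\section{Analysis for DDPM}

Let $\gamma$ be the density of $N(0,\sigma^2I_d)$, which is the law of $x$ under $W$. Let $\beta_x$ be the law of $\omega$ under $W$ given $x$. It consists of a fresh seed and a Brownian bridge, so it can be sampled in $O(dN)$ steps. By definition and by~\eqref{e:Z},
\begin{equation}\label{e:disint}
P^\nu(d\omega)=\nu(x)\,\beta_x(d\omega)\,dx,\qquad
Q(d\omega)=\gamma(x)Z(\omega)\,\beta_x(d\omega)\,dx,\qquad
q(x)=\gamma(x)\,\E_{\beta_x}Z .
\end{equation}
We write $H^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$ for the squared Hellinger distance.

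\subsection{Auxiliary lemmas}

For $a,b>0$, let $\kappa(a,b)$ be $\sqrt{b/a}$ clipped to $[\frac12,2]$. Note that $\kappa(b,a)=1/\kappa(a,b)$.

\begin{lem}\label{l:clip}
With $\kappa=\kappa(a,b)$, we have $a(1-\kappa)+b(1-1/\kappa)\ge\frac12(\sqrt a-\sqrt b)^2$.
\end{lem}
\begin{proof}
If no clipping occurs, the left side equals $(\sqrt a-\sqrt b)^2$. If $b>4a$, it equals $b/2-a$, while the right side is $b/2-\sqrt{ab}+a/2\le b/2-3a/2$. The case $a>4b$ is symmetric.
\end{proof}

The next lemma uses a standard comparison of KL and Hellinger distance (compare~\cite{WS95}).

\begin{lem}\label{l:kl}
Let $\nu\in\{p,q\}$ and $\eta\le1$. If $H^2(P^\nu,Q)\le4\eta$, then $\cE(m;\nu)\le17\eta\Lambda$, where $\Lambda=5K+\ln(1/\eta)$.
\end{lem}
\begin{proof}
Integrating out one Gaussian increment at a time gives $\E_WZ^a\le e^{a(a-1)K/2}$ for $a\notin(0,1)$. We have
\[
\frac q\gamma=\E_W[Z\mid x],\qquad \frac p\gamma=\E_X\,e^{\an{X,y_N}-T\ve X^2/2}.
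\]
In both cases, Jensen's inequality gives $\E_W(\nu/\gamma)^4\le e^{6K}$. So $\ell=dP^\nu/dQ$ satisfies
\[
\E_Q\ell^2=\E_W\bigl[(\nu/\gamma)^2Z^{-1}\bigr]\le(e^{6K}e^{3K})^{1/2}\le e^{5K}.
\]
Let $\phi(\ell)=\ell\ln\ell-\ell+1$. We bound it in three ranges:
\[
\phi(\ell)\le
\begin{cases}
(\ell-1)^2\le9(\sqrt\ell-1)^2,&\ell\le4,\\
\Lambda\ell\le4\Lambda(\sqrt\ell-1)^2,&4<\ell\le e^\Lambda,\\
\ell\ln\ell\le\Lambda e^{-\Lambda}\ell^2,&\ell>e^\Lambda .
\end{cases}
\]
Since $\Lambda\ge5$, we get $\KL(P^\nu\|Q)=\E_Q\phi(\ell)\le16\Lambda\eta+\Lambda e^{5K-\Lambda}=17\Lambda\eta$.

Under $P^\nu$ the sequence $(y_k)$ is Markov and independent of $r$. The increment $y_{k+1}-y_k$ has conditional mean $hv_k$ given the past and $y_N$, and hence $h\,b_k^\nu(y_k)$ given the past. Under $Q$, its conditional law is $N(h\,m_k(y_k),hI_d)$. The chain rule and (F3) now give $\KL(P^\nu\|Q)\ge\cE(m;\nu)$.
\end{proof}

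\subsection{Proof of Theorem~\ref{t:main}}

\paragraph{Part 1.} Apply~\eqref{e:pinsker} to $F(\omega)=f(x)$.

\paragraph{Part 2.}
Given $\omega$ with endpoint $x$, draw $\omega'\sim\beta_x$ and let $G=\kappa(Z(\omega),Z(\omega'))$. This function is simple. If $\omega\sim P$, then by~\eqref{e:disint} the paths $\omega$ and $\omega'$ are independent and identically distributed given $x$. Exchanging them changes the sign of $\ln G$, so $\E_P\ln G=0$. By~\eqref{e:dv},
\[
1-\E_QG\le-\ln\E_QG\le\eta .
\]
Let $\rho=dQ/dP^q=\gamma(x)Z/q(x)$. In what follows, draw $x\sim q$ and then $\omega,\omega'$ independently from $\beta_x$. Write $\rho,\rho'$ for the two values of the density. The factor $\gamma(x)/q(x)$ is common to both, so $G=\kappa(\rho,\rho')$. Put $\alpha(x)=\E_{\beta_x}\sqrt\rho$, which lies in $[0,1]$ because $\E_{\beta_x}\rho=1$. By symmetry and Lemma~\ref{l:clip},
\[
1-\E_QG=\E[\rho(1-G)]=\frac12\E\bigl[\rho(1-G)+\rho'(1-1/G)\bigr]
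\ge\frac14\E\bigl(\sqrt\rho-\sqrt{\rho'}\bigr)^2=\frac12\E\bigl[1-\alpha(x)^2\bigr].
\]
Thus $\E[1-\alpha^2]\le2\eta$. The measures $Q$ and $P^q$ have the same marginal in $x$, so we may apply (F2) conditionally on $x$. This gives
\[
\TV(Q,P^q)\le\E\sqrt{1-\alpha^2}\le\sqrt{2\eta},\qquad H^2(Q,P^q)=2\,\E[1-\alpha]\le4\eta .
\]
Lemma~\ref{l:kl} now bounds $\cE(m;q)$.

\paragraph{Part 3.}
Let $F$ be the indicator of the event $\gamma(x)Z(\omega)>e^{-j}$. It is simple. By~\eqref{e:disint}, we have $Q(x\in A,\ F=0)\le e^{-j}\vol(A)$. So~\eqref{e:pinsker} gives
\[
q(A)\le\E_PF+e^{-j}\vol(A)+\sqrt{\eta/2}.
\]
Here $\E_PF=\E_p\psi$, where $\psi(x)=\E_{\beta_x}F\in[0,1]$. Markov's inequality and~\eqref{e:disint} give $\psi\le e^jq$, and hence $\int\psi\,dx\le e^j$. By the Neyman--Pearson lemma, among functions with values in $[0,1]$ and integral at most $e^j$, the expectation under a density is maximized by an indicator. Hence $\E_p\psi\le c_p(e^j)$.

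Finally, drawing $\omega\sim\beta_x$ and returning $F$ is a $B$-step test with subroutine $m$. So for $\nu$ as in the statement, $\E_p\psi\le\E_\nu\psi+\delta\le c_\nu(e^j)+\delta$.\qed

\subsection{Proof of Theorem~\ref{t:converse}}

The output of~\eqref{e:ddpm} is an average of points of $\Ball$ plus a vector with law $N(0,\sigma^2I_d)$. Therefore
\begin{equation}\label{e:moments}
\E_q\ve x^2\le2(R^2+d\sigma^2),\qquad \E_q\ve x^4\le8(R^4+3d^2\sigma^4)\le24\sigma^4(K+d)^2 .
\end{equation}
The same bounds hold for $p$.

Let $m'$ be a competitor in Assumption~\ref{a:gap}. Given $x$, draw a uniform index $k$, the bridge value $y_k$ and the seeds. Set
\[
\Phi=\frac T2\bigl(\ve{m_k(y_k)}^2-\ve{m_k'(y_k)}^2\bigr)+T\an{m'_k(y_k)-m_k(y_k),\,v_k}.
\]
By~\eqref{e:err}, $\E_\nu\Phi=\cE(m;\nu)-\cE(m';\nu)\le\cE(m;\nu)$. In the same way, by~\eqref{e:excess}, $\E_p\Phi=L(m)-L(m')$.

Given $x$ and $k$, the vector $v_k$ is Gaussian with mean $x$ and covariance at most $(T-t_k)^{-1}I_d$. The average of $(T-t_k)^{-1}$ over $k$ is at most $\ln(eN)/T$. Also $|\Phi|\le K/2+2RT\ve{v_k}$. So under both $p$ and $\nu$,
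\[
\E\Phi^2\le K^2/2+8K\bigl(2K+2d+d\ln(eN)\bigr)\le D^2,\qquad D^2:=17(K+d)^2\ln(eN).
\]
Let $J=\lceil D/(2\sqrt\delta)\rceil$, so that $J\le D/\sqrt\delta\le2^{2B}$. Clip $\Phi$ to $[-J,J]$. This changes it by at most $\Phi^2/(4J)$. After rescaling to $[0,1]$, the clipped variable is a $2B$-step test. Hence
\[
\E_p\Phi-\E_\nu\Phi\le2J\delta+\frac{D^2}{2J}\le3D\sqrt\delta\le13(K+d)\sqrt{\delta\ln(eN)}.
\]
This proves the theorem.\qed

\subsection{Proof of Theorem~\ref{t:unique}}

For part~1, let $\widetilde Q$ and $\widetilde Z$ correspond to $\widetilde m$, and let $G=\kappa(Z,\widetilde Z)$. Apply~\eqref{e:dv} to $(m,G)$ and to $(\widetilde m,1/G)$, and add. The expectations under $P$ cancel. Using $-\ln u\ge1-u$ and Lemma~\ref{l:clip},
\[
2\eta\ge\E_W\bigl[Z(1-G)+\widetilde Z(1-1/G)\bigr]\ge\tfrac12H^2(Q,\widetilde Q).
\]
By (F2), $\TV(q,\widetilde q)\le H(Q,\widetilde Q)\le2\sqrt\eta$.

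For part~2, the density $dP/dW=p(x)/\gamma(x)$ is simple. Let $G=\kappa(Z,p/\gamma)$. Since $\ln G\ge1-1/G$, inequality~\eqref{e:dv} and Lemma~\ref{l:clip} give
\[
\eta\ge\E_P[1-1/G]+\E_Q[1-G]\ge\tfrac12H^2(P,Q).
\]
Now apply (F2) and Lemma~\ref{l:kl}.\qed

\section{Analysis for other samplers and for training}

\subsection{Proof of Theorem~\ref{t:transfer}}

Theorem~\ref{t:main} controls the error on average over the grid. To control it at a given noise level, we move to a random, slightly noisier grid point.

For $\tau\in[\sigma^2,\tau_{\max}]$, let $t=1/(\sigma^2+\tau)$, so that $\sqrt\eta\,T\le t\le T/2$. Choose $k$ uniformly among the indices with $t-\sqrt\eta\,T<t_k\le t$. Since $\sqrt\eta N\ge1$, there are at least $\sqrt\eta N/2$ of them. Given a query $x'$, draw $\xi\sim N(0,I_d)$ and set
\begin{equation}\label{e:shat}
y=t_k\bigl(x'+\sqrt{\tau_k-\tau}\,\xi\bigr),\qquad
\hat x=\frac{y+(T-t_k)\,m_k(y)}T,\qquad
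\hat s_\tau(x')=\frac{\hat x-x'}\tau .
\end{equation}
We draw $\xi$, the seed of $m$, and the uniform variable that selects $k$ once, before running $\mathcal A$. Given these draws, $\hat s$ is a deterministic score estimate.

Let $x\sim q$ and $x'\sim N(x,\tau I_d)$. Then $(x,y)$ has the law of $(x,y_k)$ under $P^q$, so $\E[x\mid y,k]=(y+(T-t_k)b_k^q(y))/T$. Averaging over $k$,
\[
\E\ve{\hat x-\E[x\mid y,k]}^2\le\E\ve{m_k(y)-b^q_k(y)}^2\le\frac{2\cE(m;q)/h}{\sqrt\eta N/2}=\frac{4\cE(m;q)}{\sqrt\eta\,T}.
\]
As a function of $t\le T/2$, the quantity $1/\tau=tT/(T-t)$ has derivative at most $4$. Hence $1/\tau-1/\tau_k\le4\sqrt\eta\,T$. Since $y$ is a noisier version of $x'$, (F4) and~\eqref{e:moments} give
\[
\E\ve{\E[x\mid x']-\E[x\mid y,k]}^2=\E\bigl[\mmse(1/\tau_k)-\mmse(1/\tau)\bigr]\le96(K+d)^2\sqrt\eta/T .
\]
By Tweedie's formula, $\nabla\ln q_\tau(x')=(\E[x\mid x']-x')/\tau$. Using $1/\tau\le T$ and part~2 of Theorem~\ref{t:main}, we get
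\[
\tau\,\E\ve{\hat s_\tau-\nabla\ln q_\tau}^2_{L^2(q_\tau)}\le\frac{8\cE(m;q)}{\sqrt\eta}+192(K+d)^2\sqrt\eta\le\delta\varepsilon_0 .
\]
Integrate against $\mu$ and apply Markov's inequality. With probability at least $1-\delta$ over the initial draws, the hypothesis of $\mathcal A$ holds for $\nu=q$. The output is therefore within $2\delta$ of $q_{\sigma^2}$. The last claim follows from~\eqref{e:pinsker} with $F=f(x+\sigma\xi')$, where $\xi'\sim N(0,I_d)$.\qed

\subsection{Proof of Theorem~\ref{t:train}}

This is the usual argument for complexity penalties~\cite{BC91}. A related use of additive growth in model size appears in~\cite{CV25}.

The zero denoiser has empirical loss at most $K/2$ and length at most $S'$. Comparing with it gives $|m|\le S'+KS'/\Delta$. Every competitor $m'$ in Assumption~\ref{a:gap} has $|m'|\le|m|+S'\le S''$, where $S''=3KS'/\Delta$.

For a fixed denoiser, $\widehat L$ is an average of $n$ independent variables in $[0,2K]$ with mean $L$. By (F1) and a union bound, $|\widehat L-L|\le\Delta/4$ for all denoisers of length at most $S''$, except with probability $2^{S''+2}e^{-n\Delta^2/(32K^2)}\le\delta$. On this event,
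\[
L(m)\le\widehat L(m)+\frac\Delta4\le\widehat L(m')+\frac\Delta2+\frac\Delta4\le L(m')+\Delta
\]
for every competitor $m'$.\qed

\subsection{Proof of Proposition~\ref{p:example}}

Here $T=1$ and $K=d$. Let $L^\circ$ be the loss when the data are uniform on $\{\pm1\}^d$. It is minimized by $m=\tanh$. By (F4), each coordinate has $\mmse(t)\ge1-t$. Since $\mmse$ is nonincreasing, $L^\circ(m)\ge\frac d2\int_0^1(1-t)\,dt=d/4$.

Let $\pdata$ be the empirical law of $n_0=\lfloor e^{d/8}\rfloor$ independent uniform points of the cube. For a fixed $m'$, the loss $L(m')$ is an average of $n_0$ independent variables in $[0,2d]$ with mean $L^\circ(m')$. By (F1), it deviates from its mean by more than $e^{-d/40}$ with probability at most $2\exp(-n_0e^{-d/20}/(2d^2))$. Since $\frac18-\frac1{20}>\frac1{16}$, for large $d$ there is a choice of points for which no program of length at most $e^{d/16}$ deviates this much. For every such $m'$,
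\[
L(m')\ge L^\circ(m)-e^{-d/40}\ge L(m)-2e^{-d/40}.
\]
On the other hand, applying (F4) to $\pdata$,
\[
\min L=\frac h2\sum_{k=0}^{N-1}\mmse(t_k)\le\frac12\int_0^1\mmse(t)\,dt+\frac K{2N}\le\ln n_0+\frac14 .
\]
So $\cE(m';p)\ge d/4-e^{-d/40}-d/8-1/4\ge d/9$ for large $d$.\qed

\section{Useful facts}\label{s:facts}

\begin{description}
\item[(F1)] (Hoeffding) If $F\in[0,1]$, then $\ln\E e^{\lambda F}\le\lambda\E F+\lambda^2/8$ for all $\lambda\in\R$. Consequently, an average of $n$ independent variables in $[0,b]$ deviates from its mean by more than $u$ with probability at most $2e^{-2nu^2/b^2}$.

\item[(F2)] For probability measures $\mu,\mu'$, let $\alpha=\int\sqrt{d\mu\,d\mu'}$. Then $H^2(\mu,\mu')=2-2\alpha$ and $\TV(\mu,\mu')\le\sqrt{1-\alpha^2}\le H(\mu,\mu')$.

\item[(F3)] If $\mu$ has mean $b$, then $\KL(\mu\|N(a,hI_d))\ge\ve{a-b}^2/(2h)$. This is the Donsker--Varadhan formula restricted to exponentials of linear functions.

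\item[(F4)] Let $x$ have finite fourth moment, let $\Sigma_t=\operatorname{Cov}(x\mid tx+w_t)$, and put $\mmse(t)=\E\operatorname{tr}\Sigma_t$. Then $-\mmse'(t)=\E\operatorname{tr}(\Sigma_t^2)$ for $t>0$~\cite{Eld13,BDDD24}, and this is at most $\E\ve x^4$. Also, $\frac12\int_0^T\mmse(t)\,dt$ equals the mutual information between $x$ and $Tx+w_T$~\cite{GSV05}. This is at most $\ln n_0$ if $x$ takes at most $n_0$ values.
\end{description}

\end{document}
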